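# EXCEPTIONAL SETS AND LIMITED RECALL IN DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [2] studied discounted dynamic programming with Borel sets of states and acts, a bounded Borel reward, Borel plans, and no continuity assumptions. His principal theorem (Theorem 6) contains two existence statements. By part (b), for every probability $p$ on the states and every $\epsilon>0$, some stationary plan is $\epsilon$-optimal $p$-almost everywhere. By part (c), which has a counterpart in Dubins and Savage [4], if some plan is $\epsilon$-optimal everywhere, then some stationary plan is $\epsilon/(1-\beta)$-optimal everywhere. Here $\beta$ is the discount factor.

Strauch [11] proved that the optimal return is universally measurable and satisfies the optimality equation, and that a plan need remember only the initial and current states. Blackwell, Freedman and Orkin [3] and Shreve and Bertsekas [9] removed the exceptional set by admitting plans which are not Borel. For Borel plans in general problems, the existence theorems have remained statements about almost every state under a given measure; see Yu [12] for an account.

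We keep Blackwell's model and his Borel plans, with $0<\beta<1$, and ask two questions. Which kinds of small set can replace the null sets in (b)? And how does the factor in (c) depend on what the plan remembers? For the second, suppose that on day $n$ you recall only the states of the days in a set $M_n\subset\{1,\dots,n\}$ containing $n$. Put

$$C(M)=\min\Big\{\sum_{t\in R}\beta^{t-1}: R \text{ is a set of days meeting every } M_n\Big\}.$$

We prove the following.

(1) *A $\sigma$-ideal of Borel sets of states can replace the null sets in* (b), *in every problem on the given state space, if and only if every analytic set lies between two Borel sets whose difference is in the ideal.* Outside the exceptional set, the stationary plan can also be made exactly optimal wherever any plan is. (Theorem 1).

(2) *Every $\sigma$-ideal with the countable chain condition will do.* In particular, the exceptional set can be made both null and meager. (Corollary to Theorem 1).

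(3) *If there is an $\epsilon$-optimal plan, there is a non-randomized $C(M)\epsilon$-optimal plan with recall $M$*, provided that each $M_n$ is an interval, or that forgotten days stay forgotten, or that the motion is deterministic. (Theorem 2).

(4) *For no $M$ and no $\beta$ can $C(M)$ be replaced by a smaller number*, even if the motion is deterministic and the plan may randomize. In particular, Blackwell's factor $1/(1-\beta)$ is best possible. (Theorem 3).

(5) *If there is an $\epsilon$-optimal plan, then for each $k$ a single function of the last $k$ states, used every day, is $\epsilon/(1-\beta^k)$-optimal.* This factor is also best possible. (Theorems 3 and 4).

Thus (b) is one case of (1), and (c) is the case $k=1$ of (5). The factor $1/(1-\beta^k)$ occurs in the bounds of Scherrer and Lesner [8] for periodic policies in approximate dynamic programming, and our restarting estimate is of the same kind as theirs. The exact optimality in (1) is related to a theorem of Orkin [7], which for positive problems turns an optimal plan into a stationary plan optimal almost everywhere. The proof of (4) uses a category version of Miller's $\alpha$-forcing [6], a relative of Steel's tagged trees [10].

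**2. Measure-theoretic definitions and facts.** A *Borel set* is a Borel subset of a Polish space. A *kernel* from $X$ to $Y$ is a probability $\rho(\cdot\mid x)$ on $Y$ depending in a Borel way on $x\in X$. A map is *analytically measurable* if it is measurable for the $\sigma$-field generated by the analytic sets. Measures are completed when necessary, and $E_x$ denotes a section of $E$. We use the following facts, in which $X$ and $Y$ are non-empty Borel sets.

(A) If $\rho$ is a kernel from $X$ to $Y$ and $u$ is bounded and Borel on $X\times Y$, there is a Borel $f:X\to Y$ with $u(x,f(x))\ge\int u(x,y)\rho(dy\mid x)$ for all $x$ ([2], Section 2).

(B) If $\rho$ is such a kernel and $E\subset X\times Y$ is analytic, then $\{x:\rho(E_x\mid x)>c\}$ is analytic for every $c$ ([1], Proposition 7.48).

(C) An analytic $E\subset X\times Y$ has an analytically measurable selection on its projection to $X$. A Borel $E$ with countable sections is covered by the graphs of countably many Borel maps $X\to Y$ ([5], 18.1 and 18.10).

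(D) (First reflection theorem; [5], 35.10, applied to complements.) Let $\Phi$ be a class of subsets of $X$ such that $\{y:F_y\in\Phi\}$ is coanalytic for every $Y$ and every analytic $F\subset Y\times X$. Then each analytic member of $\Phi$ is contained in a Borel member.

(E) A Borel subset of a product of two Polish spaces is meager if all its vertical sections are meager ([5], 8.41).

**3. Plans, ideals and patterns of recall.** A *problem* consists of non-empty Borel sets $S$ and $A$, a kernel $q$ from $S\times A$ to $S$, a bounded Borel reward $r(s,a,s')$, and a number $\beta\in(0,1)$. The motion is *deterministic* if every $q(\cdot\mid s,a)$ is a point mass. A *plan* $\pi$ is a sequence of kernels $\pi_n$ from histories $(s_1,a_1,\dots,s_n)$ to $A$. With the initial state $s$ it determines a distribution $P_s^\pi$ of $(a_1,s_2,a_2,\dots)$. Writing $r_n=r(s_n,a_n,s_{n+1})$, we put

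$$I(\pi)(s)=E_s^\pi\sum_{n\ge1}\beta^{n-1}r_n,\qquad v=\sup_\pi I(\pi).$$

Each $I(\pi)$ is Borel. For $\epsilon\ge 0$, the plan $\pi$ is *$\epsilon$-optimal* if $I(\pi)\ge v-\epsilon$ everywhere. For Borel $f:S\to A$, the *stationary* plan $f^{(\infty)}$ always chooses $a_n=f(s_n)$.

We need two results of Strauch ([11], Sections 7 and 8). The set of all pairs $(s,P_s^\pi)$ is Borel. The function $v$ is universally measurable, and

$$v(s)=\sup_a Q(s,a),\quad\text{where}\quad Q(s,a)=\int[r(s,a,s')+\beta v(s')]\,q(ds'\mid s,a).\tag{3.1}$$

An *ideal* $\mathcal N$ is a non-empty class of Borel subsets of $S$, closed under countable unions and passage to Borel subsets. A plan is *$(\mathcal N,\epsilon)$-optimal* if $I(\pi)\ge v-\epsilon$ outside some member of $\mathcal N$. For the ideal of $p$-null sets this implies $(p,\epsilon)$-optimality as defined in [2].

We say that $\mathcal N$ *measures analytic sets* if for each analytic $E\subset S$ there are Borel sets $E_0\subset E\subset E_1$ with $E_1\setminus E_0\in\mathcal N$. The sets $E$ admitting such a pair form a $\sigma$-field. So, if $\mathcal N$ measures analytic sets, every analytically measurable map from $S$ to a Borel set is Borel outside a member of $\mathcal N$: consider the inverse images of a countable base.

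A *pattern* is a sequence $M=(M_1,M_2,\dots)$ with $n\in M_n\subset\{1,\dots,n\}$. An *$M$-plan* is a plan in which $\pi_n$ depends only on the states $s_t$ with $t\in M_n$ and the acts $a_t$ with $t,t+1\in M_n$. The pattern is *regular* if every $M_n$ is an interval of integers, or if $M_{n+1}\subset M_n\cup\{n+1\}$ for every $n$. The minimum defining $C(M)$ exists, since the sets $R$ which meet every $M_n$ form a compact subset of $\{0,1\}^{\mathbb N}$.

EXAMPLE 1. (Some values of $C$). For $M_n=\{n\}$, the $M$-plans are the randomized Markov plans, and $C(M)=1/(1-\beta)$. For $M_n=\{1,n\}$ we have $C(M)=1$.

If $M_n$ consists of the last $k$ days (all days, when $n<k$), then $R$ must be infinite, contain $1$, and have gaps at most $k$. The best choice is $\{1,k+1,2k+1,\dots\}$, and $C(M)=1/(1-\beta^k)$. Similarly, $M_n=\{t:n/2<t\le n\}$ gives $C(M)=\sum_{j\ge0}\beta^{2^j-1}$. All these patterns are regular.

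The following reduction is also Strauch's [11]. We include the short proof.

LEMMA 1. *For every $\pi$ there are Borel maps $g_n:S\times S\to A$ such that the plan $g$ which chooses $a_n=g_n(s_1,s_n)$ has $I(g)\ge I(\pi)$ everywhere.*

PROOF. Let $\rho_n(\cdot\mid x,s)$ be a version, Borel in $(x,s)$, of the conditional distribution of $a_n$ given $s_n=s$ under $P_x^\pi$ ([1], Proposition 7.27). By induction, the plan using $\rho_n(\cdot\mid s_1,s_n)$ gives $(s_n,a_n,s_{n+1})$ the same distribution as $\pi$ does.

Let $w_n(x,s)$ be the return from starting at $s$ and using $\rho_n(\cdot\mid x,\cdot),\rho_{n+1}(\cdot\mid x,\cdot),\dots$. The $w_n$ are Borel and uniformly bounded, and $w_1(x,x)=I(\pi)(x)$. By (A) there is a Borel $g_n$ such that, with $a=g_n(x,s)$,

$$\int[r(s,a,s')+\beta w_{n+1}(x,s')]\,q(ds'\mid s,a)\ge w_n(x,s).$$

Iteration gives $I(g)(x)\ge w_1(x,x)$. ∎

**4. Existence of $(\mathcal N,\epsilon)$-optimal stationary plans.**

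THEOREM 1. *Fix $S$, $\beta$ and an ideal $\mathcal N$ on $S$. The following are equivalent.*

(a) *$\mathcal N$ measures analytic sets.*

(b) *For all $A,q,r$ and $\epsilon>0$ there is an $(\mathcal N,\epsilon)$-optimal plan.*

(c) *For all $A,q,r$ and $\epsilon>0$ there are a Borel $f:S\to A$ and a Borel $D$ with $S\setminus D\in\mathcal N$ such that, for every $s\in D$,*

$$q(D\mid s,f(s))=1,\qquad I(f^{(\infty)})(s)\ge v(s)-\epsilon,$$

*and $I(f^{(\infty)})(s)=v(s)$ if any plan attains $v(s)$.*

Condition (a) concerns the initial state, while a stationary plan must act well at later states without knowing where it started. So we first show that (a) is inherited along a kernel. Call a Borel $H\supset E$ a *hull* of $E$ if every Borel subset of $H\setminus E$ belongs to the ideal. The next lemma is Marczewski's classical argument (compare [5], Section 29).

LEMMA 2. *If every analytic set has a hull, then $\mathcal N$ measures analytic sets.*

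PROOF. Let $E=h(\mathbb N^{\mathbb N})$ with $h$ continuous. For a finite sequence $\tau$, let $E_\tau$ be the image of the sequences extending $\tau$. Let $H_\tau$ be a hull of $E_\tau$ contained in the closure of $E_\tau$.

Since $E_\tau=\bigcup_nE_{\tau n}$, the Borel set $H_\tau\setminus\bigcup_nH_{\tau n}$ misses $E_\tau$, and so belongs to $\mathcal N$. Let $Z$ be the union of these sets. If $s\in H_\emptyset\setminus Z$, there is an $x\in\mathbb N^{\mathbb N}$ with $s\in H_\tau$ for every initial segment $\tau$ of $x$. By continuity $s=h(x)$. Thus $H_\emptyset\setminus Z\subset E\subset H_\emptyset$. ∎

LEMMA 3. *If $\mathcal N$ measures analytic sets and $\rho$ is a kernel from $S$ to $S$, then the ideal*

$$\mathcal N\rho=\{B\text{ Borel}:\{s:\rho(B\mid s)>0\}\in\mathcal N\}$$

*measures analytic sets.*

PROOF. Let $E$ be analytic. By (B), $\rho(B\cap E\mid\cdot)$ is analytically measurable for each Borel $B$. Choose $D$, with complement in $\mathcal N$, on which these functions are Borel for all $B$ in a countable generating field. By the monotone class theorem they are Borel on $D$ for all Borel $B$. On $D'=\{s\in D:\rho(E\mid s)<1\}$, the formula

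$$\lambda(B\mid s)=\rho(B\setminus E\mid s)/\rho(S\setminus E\mid s)$$

therefore defines a kernel, and $\lambda(E\mid s)=0$.

Let $\Phi$ be the class of sets which are $\lambda(\cdot\mid s)$-null for every $s\in D'$. If $F\subset Y\times S$ is analytic, then so is $\{(y,s)\in Y\times D':\lambda(F_y\mid s)>0\}$, by (B). Its projection is $\{y:F_y\notin\Phi\}$. Hence (D) applies, and gives a Borel $H\supset E$ in $\Phi$. Then $\rho(H\setminus E\mid s)=0$ for all $s\in D$, so $H$ is a hull of $E$ for $\mathcal N\rho$. Apply Lemma 2. ∎

PROOF OF THEOREM 1. Clearly (c) implies (b).

To see that (b) implies (a) we use the problem of Example 2 in [2]. Let $E$ be the projection of a Borel $B\subset S\times[0,1]$. Take $A=[0,1]$, let the state never change, and let the reward be $1_B(s,a)$. Then $v=1_E/(1-\beta)$. Suppose $I(\pi)\ge v-\frac12$ outside $Z\in\mathcal N$. The Borel set $E_0=\{I(\pi)>0\}$ then satisfies $E_0\subset E\subset E_0\cup Z$.

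Now assume (a). We first choose a good rule $\varphi$, which need not be Borel. Let $G$ be the set of $(s,c,a)\in S\times\mathbb R\times A$ for which some plan has $P^\pi_s\{a_1=a\}=1$ and $I(\pi)(s)\ge c$. Since the pairs $(s,P_s^\pi)$ form a Borel set, $G$ is analytic. By Lemma 1, its projection $G'$ on $S\times\mathbb R$ consists of the $(s,c)$ for which some plan has $I(\pi)(s)\ge c$. So $v$ is analytically measurable, and the set of states at which $v$ is attained is

$$O=\{s:(s,v(s))\in G'\}.$$

By (C) there is an analytically measurable $\psi:S\times\mathbb R\to A$ with $(s,c,\psi(s,c))\in G$ for $(s,c)\in G'$. With $\delta=\epsilon(1-\beta)$, put

$$\varphi(s)=\psi(s,v(s))\ \text{ on } O,\qquad \varphi(s)=\psi(s,v(s)-\delta)\ \text{ off } O.$$

If $\pi$ shows that $(s,c,a)\in G$, and $\pi'$ is its continuation after $(s,a)$, then by (3.1)

$$c\le\int[r(s,a,s')+\beta I(\pi')(s')]\,q(ds'\mid s,a)\le Q(s,a)\le v(s).$$

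When $c=v(s)$, this forces $I(\pi')(s')=v(s')$, and so $s'\in O$, for $q(\cdot\mid s,a)$-almost every $s'$. Consequently

$$Q(s,\varphi(s))\ge v(s)-\delta\quad\text{for all } s,\tag{4.1}$$

$$Q(s,\varphi(s))=v(s)\ \text{ and }\ q(O\mid s,\varphi(s))=1\quad\text{for } s\in O.\tag{4.2}$$

Any ideal which measures analytic sets has a member outside which $v$, $1_O$ and $\varphi$ are Borel. Indeed, $v$ agrees with a Borel $v'$ outside one member. Putting $v'$ for $v$ in the formulas for $1_O$ and $\varphi$ gives analytically measurable maps, and these are Borel outside another member.

Set $\mathcal N_0=\mathcal N$. Given $\mathcal N_n$ measuring analytic sets, choose a Borel $f_n:S\to A$ equal to $\varphi$ outside a member of $\mathcal N_n$. Put $\rho_n(\cdot\mid s)=q(\cdot\mid s,f_n(s))$ and $\mathcal N_{n+1}=\mathcal N_n\rho_n$. Lemma 3 allows the construction to continue.

The ideal $\mathcal N_*=\bigcap_n\mathcal N_n$ also measures analytic sets: take the union of the inner Borel sets and the intersection of the outer ones. So there are $Z_0\in\mathcal N_*$ and a Borel $f:S\to A$ such that, outside $Z_0$, we have $f=\varphi$ and $v$, $1_O$ are Borel.

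If $B\in\mathcal N_*$, then for every $n$

$$\{s:q(B\mid s,f(s))>0\}\subset\{f\ne f_n\}\cup\{s:\rho_n(B\mid s)>0\}\in\mathcal N_n.$$

Hence the sets $Z_{j+1}=\{s:q(Z_j\mid s,f(s))>0\}$ all belong to $\mathcal N_*$. Put $D=S\setminus\bigcup_{j\ge0}Z_j$. Then $S\setminus D\in\mathcal N$, and $q(D\mid s,f(s))=1$ on $D$.

On $D$ we have $f=\varphi$, and iteration of (4.1) gives $I(f^{(\infty)})\ge v-\delta/(1-\beta)=v-\epsilon$. By (4.2) the system, once in $D\cap O$, remains there under $f^{(\infty)}$, and iteration gives $I(f^{(\infty)})=v$ on that set. ∎

COROLLARY. *Statement* (c) *holds if every family of disjoint Borel sets not in $\mathcal N$ is countable. In particular, for any probability $p$ on $S$, it holds with $S\setminus D$ both $p$-null and meager.*

PROOF. Given $E$, take a maximal disjoint family of Borel subsets of $S\setminus E$ not in $\mathcal N$. It is countable, and the complement of its union is a hull of $E$. So Lemma 2 applies. The null ideal and the meager ideal satisfy the chain condition, and hence so does their intersection. ∎

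EXAMPLE 2. (Ideals without the chain condition). The countable subsets of $[0,1]$ fail (a), because some analytic set is not Borel.

On the other hand, let $X\subset[0,1]$ be uncountable and meet each Lebesgue null set in a countable set. Such an $X$ exists under the continuum hypothesis. The Borel sets disjoint from $X$ form an ideal which fails the chain condition. It satisfies (a): enclose $E$ between Borel sets with null difference, and correct them at the countably many points of $X$ in that difference.

**5. Plans with limited recall.**

THEOREM 2. *Suppose that $M$ is regular or that the motion is deterministic. If $\epsilon\ge0$ and there is an $\epsilon$-optimal plan, then there is a non-randomized $C(M)\epsilon$-optimal $M$-plan. Its act on day $n$ depends only on $s_n$ and at most one other state.*

PROOF. By Lemma 1 there is an $\epsilon$-optimal plan $g$ of the form $a_n=g_n(s_1,s_n)$. Put $u=I(g)$. Every continuation of $g$ is a plan, so its return is at most $v\le u+\epsilon$. Hence for every $\ell\ge1$

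$$E_s^g\Big[\sum_{n\le\ell}\beta^{n-1}r_n+\beta^\ell u(s_{\ell+1})\Big]\ge u(s)-\beta^\ell\epsilon.\tag{5.1}$$

For a finite or infinite set $R=\{1=t_1<t_2<\cdots\}$, let $t(n)$ be its largest element not exceeding $n$. Let $g^R$ be the plan which starts $g$ afresh on each day of $R$, so that

$$a_n=g_{n-t(n)+1}(s_{t(n)},s_n).$$

Fix $s$ and put

$$x_j=E_s^{g^R}\Big[\sum_{n<t_j}\beta^{n-1}r_n+\beta^{t_j-1}u(s_{t_j})\Big].$$

Then $x_1=u(s)\ge v(s)-\epsilon$. Applying (5.1) from day $t_j$ gives $x_{j+1}\ge x_j-\beta^{t_{j+1}-1}\epsilon$. The return $I(g^R)(s)$ is the last $x_j$ if $R$ is finite, and the limit of the $x_j$ otherwise. Therefore

$$I(g^R)\ge v-\epsilon\sum_{t\in R}\beta^{t-1}.\tag{5.2}$$

Now let $R$ attain the minimum $C(M)$. It contains $1$, since $M_1=\{1\}$.

If $M_n$ is an interval, it contains both $n$ and an element of $R$, and so it contains $t(n)$. Thus $g^R$ is an $M$-plan when all the $M_n$ are intervals.

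Suppose instead that $M_{n+1}\subset M_n\cup\{n+1\}$ for all $n$. Then $t\in M_n$ if and only if $t\le n\le e_t$, for certain $e_t\le\infty$. If $t<t'$ were elements of $R$ with $e_{t'}\le e_t$, we could delete $t'$ and lower the sum. So $e_t$ increases along $R$. Some $t\in R$ has $t\le n\le e_t$, and hence $e_{t(n)}\ge n$. Again $t(n)\in M_n$, and $g^R$ is an $M$-plan.

Finally, let the motion be deterministic and $M$ arbitrary. For each $n$ choose $t\in R\cap M_n$. Since $g^R$ starts afresh on day $t$, all its states and acts from that day on are Borel functions of $s_t$. Let the new plan compute in this way, from $s_t$, the act of $g^R$ on day $n$. It is an $M$-plan, and by induction it has the same trajectories as $g^R$. In each case (5.2) completes the proof. ∎

**6. Locks and keys.** To show that Theorem 2 is sharp we need tasks whose solutions can be checked in a Borel way, but cannot be found by a given plan even when the solutions of all the other tasks are known. The solutions must also be unique. Otherwise a plan could pass information to itself through its choice among them.

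Let $V$ be the set of non-empty finite sequences of positive integers, called *nodes*. The nodes $\tau n$ are the *children* of $\tau$, a node and its child are *neighbors*, and the nodes of length one are *roots*. A *lock* is an element of $Y=\{0,1,*\}^V$, and a *key* is an element of $K=\{0,1\}^V$. The key $z$ *opens* $y$ if, for every node $\tau$,

$$z(\tau)=\begin{cases}y(\tau)&\text{if } y(\tau)\ne *,\\ 1-\max_n z(\tau n)&\text{if } y(\tau)=*.\end{cases}\tag{6.1}$$

This is a Borel relation.

Every lock is opened by some key. To see this, order $K$ coordinatewise, reversing the order at nodes of odd length. The right side of (6.1) is then a monotone map of a complete lattice into itself, and so has a fixed point.

LEMMA 4. *Let $W$ be countable. For each $w\in W$ let $\mathcal F_w$ be a countable family of Borel maps from $Y^W\times K^{W\setminus\{w\}}$ to $K$. Then there are locks $y_w$, each opened by exactly one key $z_w$, such that*

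$$F\big((y_i)_{i\in W},(z_i)_{i\ne w}\big)\ne z_w\qquad\text{for all } w\in W,\ F\in\mathcal F_w.$$

PROOF. Choose a countable ordinal $\xi\ge1$ such that all the sets $\{F(\cdot)(\tau)=1\}$ are of additive Borel class $\Sigma^0_\xi$.

We define a set $\Gamma\subset V$, and a rank for each of its nodes, by induction on length. Every root is in $\Gamma$ and has rank $\xi$. A node of rank $0$ has no children in $\Gamma$. A node $\tau$ of positive rank has all its children in $\Gamma$. They all have rank $\eta$ if $\tau$ has rank $\eta+1$, and their ranks increase strictly to the rank of $\tau$ if that is a limit ordinal. Thus, for every $\eta$,

$$\text{a node of rank}>\eta\text{ has only finitely many neighbors of rank}<\eta.\tag{6.2}$$

Let $Z$ be the compact set of keys which vanish off $\Gamma$ and do not give the value $1$ to two neighbors. A *condition* is a map $c$ from a finite subset of $\Gamma$ to $\{0,1\}$ which does not give the value $1$ to two neighbors. The sets $[c]=\{z\in Z:z\text{ extends }c\}$ are non-empty and form a base for $Z$. Two of them, $[c]$ and $[d]$, meet exactly when $c\cup d$ is a condition.

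For $z\in Z$, let $L(z)$ be the lock obtained by writing $*$ in place of $z(\tau)$ at every node of $\Gamma$ of positive rank. Only one key opens $L(z)$. For if two such keys differ at a node, that node has positive rank and they differ at one of its children. Repeating this would give an infinite decreasing sequence of ordinals.

We establish four statements. The second and third adapt Miller's rank argument [6]. Call a subset of $Z$ *$\eta$-open* if it is a union of sets $[c]$ in which $c$ involves only nodes of rank less than $\eta$.

(i) *For all $z\in Z$ outside a meager set, $z$ opens $L(z)$.*

Equation (6.1) can fail only at a node $\tau$ of positive rank such that $z$ vanishes at $\tau$ and at all its children. For fixed $\tau$ this defines a closed set. If $[c]$ meets it, choose $n$ so that neither $\tau n$ nor any child of $\tau n$ is in the domain of $c$. Extending $c$ by $\tau\mapsto0$, $\tau n\mapsto1$ gives a condition which excludes the closed set. So that set is nowhere dense.

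(ii) *If $U$ is $\eta$-open, then $Z\setminus\overline U$ is $(\eta+1)$-open.*

Let $z\in[c]$, where $[c]\cap U=\emptyset$. Let $c'$ be the restriction of $z$ to the nodes of $c$ of rank at most $\eta$, together with the nodes of rank less than $\eta$ which are neighbors of nodes of $c$ of rank greater than $\eta$. By (6.2), $c'$ is a condition. It suffices to show that $[c']$ misses $U$.

Suppose that $[c']$ meets some $[d]\subset U$, where $d$ involves only ranks less than $\eta$. Then $c$ and $d$ agree on their common nodes, since these are nodes of $c'$. Could there be neighbors with $c(\tau)=d(\tau')=1$? If $\tau$ has rank at most $\eta$, then $c'(\tau)=1$. Otherwise $c'(\tau')=z(\tau')=0$. Either is impossible, because $c'\cup d$ is a condition. So $c\cup d$ is a condition and $[c]$ meets $U$, a contradiction.

(iii) *If $B\subset Y$ is of class $\Sigma^0_\eta$, then $L^{-1}(B)$ differs from an $\eta$-open set by a meager set.*

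For $\eta=1$, note that $L$ is continuous and depends only on the nodes of rank $0$. For $\eta>1$, write $B=\bigcup_i(Y\setminus B_i)$ with $B_i$ of class $\Sigma^0_{\eta_i}$ and $\eta_i<\eta$. By induction, $L^{-1}(B_i)$ differs by a meager set from an $\eta_i$-open $U_i$. Then $L^{-1}(B)$ differs by a meager set from $\bigcup_i(Z\setminus\overline{U_i})$, which is $\eta$-open by (ii).

(iv) *If $G:Y\to K$ and all the sets $\{G(\cdot)(\tau)=1\}$ are of class $\Sigma^0_\xi$, then $\{z\in Z:G(L(z))=z\}$ is meager.*

Otherwise this Borel set is comeager in some $[c]$. Choose a root $\tau$ such that neither $\tau$ nor any of its children is in the domain of $c$. Let $c_0$ and $c_1$ extend $c$ by $\tau\mapsto0$ and $\tau\mapsto1$. By (iii), $\{z:G(L(z))(\tau)=1\}$ differs by a meager set from a $\xi$-open $U$. So $U$ is comeager in $[c_1]$ and meager in $[c_0]$.

Choose $[d]\subset U$ meeting $[c_1]$, with $d$ involving only ranks less than $\xi$. The root $\tau$ has rank $\xi$, so it is not a node of $d$, and $c_0\cup d$ is also a condition. Thus $U\cap[c_0]$ is a non-empty open meager subset of $Z$, contrary to Baire's theorem.

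Now fix $w$ and $F\in\mathcal F_w$, and consider the Borel set of $(z_i)\in Z^W$ for which

$$F\big((L(z_i))_{i\in W},(z_i)_{i\ne w}\big)=z_w.$$

When the $z_i$ with $i\ne w$ are fixed, the left side has the form $G(L(z_w))$ with $G$ as in (iv), because sections of $\Sigma^0_\xi$ sets are $\Sigma^0_\xi$. By (iv) and (E), the set is meager. By (i), so is the set on which $z_w$ fails to open $L(z_w)$. Choose $(z_i)$ outside these countably many meager sets, and put $y_i=L(z_i)$. ∎

**7. Sharpness of the factor $C(M)$.**

THEOREM 3. *There are $S,A,q,r$, with deterministic motion and with $r$ taking only the values $0$ and $-1$, such that for every $\beta\in(0,1)$:*

(a) *$v=0$ everywhere, and some plan has return $-1$ everywhere, so is $1$-optimal;*

(b) *for every pattern $M$ and every $M$-plan $\pi$, randomized or not, there is a state $s$ with $I(\pi)(s)\le-C(M)$.*

PROOF. Let $W$ be the set of finite words in the letters $0$ and $1$, including the empty word $\emptyset$. The letter $0$ will record a failure and $1$ a success. Put

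$$J_0=\{0w:w\in W\},\qquad J_1=\{\emptyset\}\cup\{10w:w\in W\}.$$

A state consists of locks $(y_w)_{w\in W}$ and keys $(z_w)_{w\in J_0}$ such that $z_w$ opens $y_w$ for each $w\in J_0$. It thus displays exactly the keys which may be needed after a failure today.

An act is either "pass" or a family of keys $(\kappa_w)_{w\in J_1}$. It *succeeds* if it is not "pass" and $\kappa_w$ opens $y_w$ for each $w\in J_1$. Otherwise it *fails*. The reward and the new state $(y',z')$ are as follows.

- After success: the reward is $0$, $y'_w=y_{1w}$ for $w\in W$, and $z'_w=\kappa_{1w}$ for $w\in J_0$.
- After failure: the reward is $-1$, $y'_w=y_{0w}$ for $w\in W$, and $z'_w=z_{0w}$ for $w\in J_0$.

In both cases $(y',z')$ is a state, and all these objects are Borel.

(a) Since every lock has a key, for each initial state there is a fixed sequence of acts all of which succeed. So $v=0$. Next, consider the plan which passes on the first day. Every lock it meets afterwards had an index in $J_0$ in the initial state. It can therefore read all the required keys from $s_1$, and its return is $-1$.

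(b) Suppose we are given locks $y_w$ and keys $z_w$ opening them, for all $w\in W$. For each word $b$ define a state and an act by

$$s^b=\big((y_{bw})_{w\in W},(z_{bw})_{w\in J_0}\big),\qquad a^b=(z_{bw})_{w\in J_1}.$$

If each $y_w$ has only one key, then $a^b$ is the only successful act at $s^b$. It leads to $s^{b1}$, and every other act leads to $s^{b0}$.

Fix $M$ and an $M$-plan $\pi$. For a word $b=b_1\cdots b_{n-1}$ and $t\le n$, write $b[t]=b_1\cdots b_{t-1}$. Call $b$ *blind* if $b_t=1$ for every $t\in M_n$ with $t<n$. For blind $b$, consider the list

$$s^{b[t]}\quad(t\in M_n),\qquad a^{b[t]}\quad(t,t+1\in M_n).\tag{7.1}$$

The coordinate $z_b$ does not occur in this list. It occurs in $s^{b[t]}$ only if $t<n$ and $b_t=0$. For $t<n$, it occurs in $a^{b[t]}$ only if $t+1<n$ and $b_{t+1}=0$. Blindness excludes both.

So (7.1) is a Borel function of $x=((y_w)_{w\in W},(z_w)_{w\ne b})$, on the Borel set where $z_w$ opens $y_w$ for all $w\ne b$. Let $\lambda_b(x,\kappa)$ be the probability that $\pi_n$, given the list (7.1), chooses a family of keys whose $\emptyset$-coordinate is $\kappa$. The set $\{(x,\kappa):\lambda_b(x,\kappa)>0\}$ is Borel and has countable sections. By (C) it is covered by the graphs of a countable family $\mathcal F_b$ of Borel maps from $Y^W\times K^{W\setminus\{b\}}$ to $K$. If $b$ is not blind, let $\mathcal F_b$ be empty.

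Lemma 4 supplies locks $y_w$ with unique keys $z_w$ such that $\lambda_b(x,z_b)=0$ for every blind $b$. Start the system at the corresponding state $s^\emptyset$. If the outcomes of the first $n-1$ days form a blind word $b$, then by uniqueness of the keys the information available to $\pi_n$ is exactly (7.1). Success on day $n$ requires $\kappa_\emptyset=z_b$, and so has probability zero.

There are only countably many words. Hence, with probability one, for every $n$ either a failure has occurred on an earlier day in $M_n$, or day $n$ is itself a failure. The set $R$ of days of failure therefore meets every $M_n$, and the total discounted reward is $-\sum_{t\in R}\beta^{t-1}\le-C(M)$. ∎

Multiplying $r$ by $\epsilon$ shows that $C(M)\epsilon$ is the exact bound in Theorem 2. For $M_n=\{n\}$ the contrast is as large as the rewards allow. One plan fails only on the first day, whatever the initial state, while every Markov plan has an initial state from which it fails on every day.

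**8. Further results.** For recall of the last $k$ days, the plan of Theorem 2 must know the date modulo $k$. We now dispense with the date, and obtain the bounds of Theorems 1 and 2 from the same plan.

THEOREM 4. *Suppose there is an $\epsilon$-optimal plan, where $\epsilon\ge0$. Let $k\ge1$ and $\delta>0$, and let $\mathcal N$ measure analytic sets. Then there is a Borel $h:S^k\to A$ such that the plan*

$$a_n=h(s_{n-k+1},\dots,s_n),\qquad\text{with } s_t=s_1 \text{ for } t\le0,$$

*is both $\epsilon/(1-\beta^k)$-optimal and $(\mathcal N,\delta)$-optimal.*

PROOF. Take $g$ as in the proof of Theorem 2, and take an $(\mathcal N,\delta)$-optimal $f^{(\infty)}$ from Theorem 1. Form a new problem with states $x=(x_1,\dots,x_k)\in S^k$ and acts $0,1,\dots,k$. These acts stand for the original acts

$$a(x,0)=f(x_k),\qquad a(x,j)=g_j(x_{k-j+1},x_k)\quad(1\le j\le k).$$

Under act $j$, a state $s'$ is drawn from $q(\cdot\mid x_k,a(x,j))$, the reward is $r(x_k,a(x,j),s')$, and the new state is $(x_2,\dots,x_k,s')$.

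The new problem has finitely many acts, so by Theorem 7(b) of [2] it has an optimal stationary plan $j^{(\infty)}$. Put $h(x)=a(x,j(x))$.

From $x$, always using act $0$ yields $I(f^{(\infty)})(x_k)$. Using $1,\dots,k$ cyclically yields $I(g^R)(x_k)$ with $R=\{1,k+1,2k+1,\dots\}$. By (5.2), the return of $j^{(\infty)}$ at every $x$ is therefore at least

$$\max\{I(f^{(\infty)})(x_k),\ v(x_k)-\epsilon/(1-\beta^k)\}.$$

Take $x=(s,\dots,s)$. ∎

REMARKS. The last bound holds for every $x\in S^k$. So the plan of Theorem 4 remains $\epsilon/(1-\beta^k)$-optimal after every history, including histories it would not itself produce.

Theorem 3(b) remains true if the act on day $n$ may also depend on an integer computed in a Borel way from the entire history. One defines $\lambda_b$ for each value of that integer, and $\mathcal F_b$ is still countable. Thus an additional finite or countable memory does not lower the factor.

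One case is not settled here. When $M$ is not regular and the motion is allowed to be random, Theorem 3 shows that the best factor is at least $C(M)$, but we have not determined it.

## REFERENCES

[1] BERTSEKAS, D. P. and SHREVE, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

[2] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[3] BLACKWELL, D., FREEDMAN, D. and ORKIN, M. (1974). The optimal reward operator in dynamic programming. *Ann. Probab.* **2** 926–941.

[4] DUBINS, L. E. and SAVAGE, L. J. (1965). *How to Gamble If You Must*. McGraw-Hill, New York.

[5] KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[6] MILLER, A. W. (1979). On the length of Borel hierarchies. *Ann. Math. Logic* **16** 233–267.

[7] ORKIN, M. (1974). On stationary policies—the general case. *Ann. Statist.* **2** 219–222.

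[8] SCHERRER, B. and LESNER, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *Advances in Neural Information Processing Systems* **25**. arXiv:1211.6898.

[9] SHREVE, S. E. and BERTSEKAS, D. P. (1979). Universally measurable policies in dynamic programming. *Math. Oper. Res.* **4** 15–30.

[10] STEEL, J. R. (1978). Forcing with tagged trees. *Ann. Math. Logic* **15** 55–74.

[11] STRAUCH, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.

[12] YU, H. (2022). On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies. arXiv:2206.06492.
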